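\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\e{\epsilon}
\def\pa{\partial}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\cV{\mathcal V}
\def\cZ{\mathcal Z}

\title{Gradient forecasters against a limited adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study forecasters that follow the gradient of a potential, such as follow-the-regularized-leader, when the adversary must draw the gains of $N$ experts from a given convex set of distributions. We prove that in the long-time regime the best such forecaster is within a factor of order $\sqrt N$ of the minimax regret, and that this order is attained. The extremal games are online linear optimization problems in dimension three. Hence the constant-factor optimality of regularization, known for symmetric problems, fails without symmetry even if the constant may depend on the dimension. For nondegenerate adversaries and strictly monotone payoffs we also identify the exact limit of the best gradient forecaster. When the adversary corrupts one expert per round, a gradient is optimal for two experts, while for three or more every gradient can be suboptimal.
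\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly distributes his trust among $N$ experts and is compared at maturity with the best of them; see \cite{CBL}. A standard way to design a forecaster is to choose a potential, which is a function of the cumulative gains, and to play its gradient. Exponential weights, follow-the-regularized-leader (FTRL), follow-the-perturbed-leader and lazy mirror descent are of this form \cite{ALST}. The approach through partial differential equations uses the same recipe. One views the problem as a zero-sum game, derives an equation for the scaled value function, and differentiates a solution or a supersolution (see e.g.\ \cite{BEZ4,CD,DK,KKW}).

For symmetric problems little is lost in this way. Srebro, Sridharan and Tewari \cite{SST} proved that mirror descent is optimal up to logarithmic factors when the sets of actions and of gains are centrally symmetric. Gatmiry, Schneider and Jegelka \cite{GSJ} showed that FTRL then attains the optimal coefficient of $\sqrt M$, where $M$ is the maturity, up to a universal constant. They left the extension to general sets open.

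Symmetry is typically lost when the adversary is limited. Bayraktar, Ekren and Zhang \cite{BEZ} consider stochastic experts and an adversary who corrupts one of them at each round. This is a particular convex constraint on the law of the gains, in the sense of \cite{BNR,RST}. They argue that the gradient of the solution of their limiting equation need not be an asymptotically optimal forecaster. This raises the question of whether some other potential is optimal and, if not, how much is lost by playing a gradient. We answer it for potentials that may be nonconvex, may change at every round, and may depend on the constraint and on the maturity.

Our first contribution is the exact order of the loss. For every convex constraint under which the regret grows like $\sqrt M$, one explicit regularizer with a tuned learning rate is asymptotically within a factor $51\sqrt N$ of the minimax regret. Conversely, there are constraints for which every gradient forecaster loses a factor $\sqrt N/400$. In these examples the adversary simply picks a point of a tetrahedron in $\R^3$. Therefore the theorem of \cite{GSJ} does not extend to general sets, even in dimension three. The closest earlier lower bounds that we know of concern particular families, namely multiplicative weights \cite{GPS}, the logarithmic barrier \cite{ZAK} and separable regularizers \cite{JMPR}.

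Our second contribution is a description of the long-time behavior of the best gradient forecaster. In the limiting equation of \cite{BEZ} the adversary is restricted to balanced strategies, which give all experts the same expected gain. This restriction has a Lagrange multiplier, which is a vector field on the state space. We show that the limit for gradient forecasters is obtained by requiring the multiplier to be a gradient as well. As in \cite{BEZ}, we obtain convergence for strictly monotone payoffs and a lower bound for the classical regret.

Finally, we return to the adversary who corrupts one expert. For three or more experts that are each correct with probability $\mu>1/2$, we give explicit forecasters that attain the limiting value and prove that no gradient forecaster does. For two experts, on the contrary, the gradient of the limiting solution is optimal. Thus the phenomenon announced in \cite{BEZ} does occur, but not in the two-expert example given there; see Remark~\ref{rem:example}.

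Section~\ref{sec:pf} defines the game and the class of gradient forecasters. Section~\ref{sec:pde} contains a formal derivation of the limiting problem, and Section~\ref{sec:main} the main results. Section~\ref{sec:special} treats the special cases.

\subsection{Notations}
We write $\{e^i\}$ for the canonical basis of $\R^N$, $\1=\sum_i e^i$, $\bar x=\frac1N\1\cdot x$ and $\cH=\{x:\bar x=0\}$. The set of probability vectors in $\R^N$ is $\cS_N$. For $S\subset\{1,\dots,N\}$ we set $\osc_S(x)=\max_{i,j\in S}|x^i-x^j|$, with $\osc_\emptyset=0$. The operators $\nabla$, $\nabla^2$ and $\Delta$ act on the space variable. Constants $C$ and those in $O(\cdot)$ may depend on the game, but not on $M$ or on the strategy of the adversary.

\section{Problem Formulation}\label{sec:pf}

Let $N\ge2$. A \emph{limited adversary} is a nonempty, convex and weakly closed set $\cD$ of probability measures on a compact subset of $\R^N$. For $P\in\cD$ we write
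$$b(P)=\E^P[g],\qquad Q(P)=\E^P[gg^\top].$$
The law $P$ is \emph{balanced} if $b(P)$ is a multiple of $\1$. At round $m\in\{1,\dots,M\}$ the forecaster chooses $\phi_m\in\cS_N$ and the adversary chooses $P_m\in\cD$, both as measurable functions of the past. A gain vector $g_m$ is then drawn from $P_m$ and revealed. The state is $G_m=G_0+g_1+\dots+g_m$. For $\theta\in[0,1)$ the regret is
$$\Phi_\theta(G_M)-\sum_{m=1}^M\phi_m\cdot g_m,\qquad\text{where }\Phi_\theta(x)=(1-\theta)\max_ix^i+\theta\bar x .$$
The classical regret corresponds to $\theta=0$, and $\theta>0$ gives the strictly monotone payoffs of \cite{BEZ}.

Two examples are of particular interest. If $\cD$ consists of all laws on a given set of vectors, the game is an online linear optimization problem. In the model of \cite{BEZ}, the gains are independent Bernoulli variables with means $\mu^i$, and the adversary overwrites one of them by $0$ or $1$ without seeing them. Then $\cD$ is the convex hull of $2N$ laws.

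\begin{definition}\label{def:grad}
A \emph{potential} is a function $\psi:\R^N\to\R$ that is nondecreasing in each coordinate and satisfies $\psi(x+c\1)=\psi(x)+c$. A strategy is a \emph{gradient forecaster} if there are potentials $\psi_1,\dots,\psi_M$ such that, after every history,
$$\phi_m\cdot y=\frac{d}{ds}\psi_m(G_{m-1}+sy)\Big|_{s=0}$$
for all $y\in\R^N$ for which the derivative exists.
\end{definition}

A differentiable function is a potential exactly when its gradient takes values in $\cS_N$. Every potential satisfies
\begin{equation}\label{eq:lip}
\psi(x+y)-\psi(x)\le\max_iy^i,
\end{equation}
and is therefore Lipschitz continuous.

\begin{remark}\label{rem:class}
Suppose that $\phi_m$ maximizes $\phi\cdot G_{m-1}-R_m(\phi)$ over $\cS_N$, where the functions $R_m$ are arbitrary but fixed before the game. Then $\phi_m$ is a subgradient of the potential $\psi_m(x)=\sup_\phi\{\phi\cdot x-R_m(\phi)\}$. So FTRL is a gradient forecaster, whatever the rule for breaking ties. The same holds for the mean action of follow-the-perturbed-leader. The definition does not cover regularizers that depend on the data, mirror descent with a projection at each step, or the normalized gradients of \cite{HM} in general.
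\end{remark}

We denote by $V^M$ the infimum over all forecasters of the supremum over all adversaries of the expected regret, when $G_0=0$. We denote by $\hat V^M$ the same quantity with the infimum restricted to gradient forecasters. If instead $G_0=\sqrt M\xi$, where $\xi$ has law $\nu$ and is seen by both players, we write $V^M(\nu)$ and $\hat V^M(\nu)$. The potentials may depend on $\nu$, but not on $\xi$.

The following quantity measures the noise between two experts that are tied for the lead:
\begin{equation}\label{eq:sigma}
\sigma^2=\max\Big\{\E^P[(g^i-g^j)^2]:\ P\in\cD,\ b^i(P)=b^j(P)=\max_lb^l(P)\Big\}.
\end{equation}
The next bound is classical; see \cite{AABR}.

\begin{lemma}\label{lem:iid}
If $\theta=0$, then $\liminf_{M\to\infty}V^M/\sqrt M\ge\sigma/\sqrt{2\pi}$.
\end{lemma}
\begin{proof}
Let $(P,i,j)$ attain \eqref{eq:sigma} and let the adversary always play $P$. The expected gain of the forecaster is at most $Mb^i(P)$. Moreover $\E[G_M^i\vee G_M^j]=Mb^i(P)+\frac12\E|G^i_M-G^j_M|$. The central limit theorem gives the result.
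\end{proof}

\section{PDE describing the long-time regime of gradient forecasters}\label{sec:pde}

The discussion in this section is formal and serves to motivate Definition~\ref{def:adm}. Put $t_m=m/M$, $\tilde G_m=G_m/\sqrt M$ and
$$\cL_Pw=\pa_tw+\tfrac12\Tr\big(Q(P)\nabla^2w\big).$$
Let $w(t,\cdot)$ be smooth potentials and let $\lambda(t,x)\in\cH$ be a vector field. Suppose that the forecaster plays $\nabla w-\lambda/\sqrt M$, evaluated at $(t_{m-1},\tilde G_{m-1})$. A Taylor expansion gives
\begin{equation}\label{eq:taylor}
\E^{P}\Big[w(t_m,\tilde G_m)-w(t_{m-1},\tilde G_{m-1})-\frac{\phi_m\cdot g_m}{\sqrt M}\Big]=\frac1M\big(\cL_Pw+\lambda\cdot b(P)\big)+O(M^{-3/2}).
\end{equation}
Hence $w$ bounds the scaled regret if $w(1,\cdot)\ge\Phi_\theta$ and $\cL_Pw+\lambda\cdot b(P)\le0$ for all $P$. By the minimax theorem,
$$\inf_{\lambda\in\cH}\max_{P\in\cD}\{\cL_Pw+\lambda\cdot b(P)\}=\max_{P\text{ balanced}}\cL_Pw .$$
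Setting the right-hand side to zero gives the limiting equation of \cite{BEZ}. The correction $\lambda$ is the multiplier of the balance constraint. Although it is of size $M^{-1/2}$ in the strategy, it acts on the regret at leading order.

A gradient forecaster can only use multipliers of the form $\lambda=\nabla\chi$. It does not even have to play them, because the sum of the terms $\nabla\chi\cdot g_m$ telescopes. What it cannot control is circulation. With unbalanced strategies, the adversary can drive $\tilde G$ around a closed curve a number of times of order $\sqrt M$, and a gradient earns nothing at first order from this predictable motion. We are led to the following problem.

\begin{definition}\label{def:adm}
A pair $(w,\chi)$ of smooth functions on $[0,1]\times\R^N$ is \emph{admissible} if each $w(t,\cdot)$ is a potential, all derivatives of $\nabla w$ in $(t,x)$ are bounded, $\1\cdot\nabla\chi=0$, and
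\begin{equation}\label{eq:pde}
\max_{P\in\cD}\{\cL_Pw+\nabla\chi\cdot b(P)\}\le0,\qquad w(1,\cdot)\ge\Phi_\theta .
\end{equation}
We set $\hat u(\nu)=\inf\int w(0,x)\,\nu(dx)$, where the infimum is over admissible pairs.
\end{definition}

The condition that $\lambda$ be a gradient couples different points, so $\chi$ cannot be eliminated pointwise. It plays the role of the corrector in the perturbed test function method \cite{Evans}, and the infimum over $\chi$ is analogous to the formula for Ma\~n\'e's critical value in \cite{CIPP}. In online learning, exactness and circulation have recently been used for different questions in \cite{BKPPV,SFJ}.

We will justify this derivation under the following conditions. They are not needed in Sections~\ref{ssec:upper} and~\ref{ssec:lower}.

\begin{assume}\label{assume}
(i) The orthogonal projections of the vectors $b(P)$, $P\in\cD$, on $\cH$ cover a neighborhood of $0$ in $\cH$.

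(ii) The law $\nu$ is carried by $\cH$, has a finite first moment, and has a positive density on $\cH$ whose logarithm is Lipschitz continuous.
\end{assume}

Condition (i) is a strict form of the existence of balanced strategies. Condition (ii) ensures that the potentials are tested on a continuum of states, and not only on a lattice.

\section{Main results}\label{sec:main}

We first compare $\hat V^M$ with $V^M$ for the classical regret and an arbitrary limited adversary. We then identify the limit of $\hat V^M(\nu)/\sqrt M$ under Assumption~\ref{assume}.

\subsection{Upper bound for the growth of regret}\label{ssec:upper}

\begin{theorem}\label{thm:upper}
Let $\theta=0$. For every limited adversary,
$$\limsup_{M\to\infty}\frac{\hat V^M}{\sqrt M}\le20.3\,\sqrt N\,\sigma\le51\sqrt N\,\liminf_{M\to\infty}\frac{V^M}{\sqrt M}.$$
The bound is achieved by FTRL with a multiple of the regularizer $\sum_i(\phi^i)^{3/2}$.
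\end{theorem}

The proof rests on three lemmas. The first says that two experts who are both close to the lead cannot have differed much in the past.

\begin{lemma}\label{lem:past}
Fix $K>0$, let $G_0=0$, and set $S_m=\{i:G^i_{m-1}\ge\max_lG^l_{m-1}-K\sqrt M\}$ and
\begin{equation}\label{eq:Sigma}
\Sigma=\max_{m\le M}\ \max_{i,j\in S_m}\ \sum_{s\le m}(g^i_s-g^j_s)^2 .
\end{equation}
Then $\E[\Sigma]\le\sigma^2M+o(M)$, uniformly over the strategies of the adversary.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Summing \eqref{eq:Sigma} over all pairs would cost a factor $N^2$. The second lemma shows that a linear number of pairs suffices. Its proof is a version of the determinant argument of online row sampling \cite{CMP}. Counting spanning forests avoids the usual logarithm.

\begin{lemma}\label{lem:graph}
Let $g_1,\dots,g_M\in\R^N$ and $S_1,\dots,S_M\subset\{1,\dots,N\}$ be arbitrary, and define $\Sigma$ by \eqref{eq:Sigma}. For every $T\subset\{1,\dots,N\}$,
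$$\sum_{m=1}^M\osc_{S_m\cap T}(g_m)^2\le5\,|T|\,\Sigma .$$
\end{lemma}
\begin{proof}
For a graph $\Gamma$ on $T$, let $\mathcal E_\Gamma(x)=\sum_{\{i,j\}\in\Gamma}(x^i-x^j)^2$. We construct graphs backwards in time, starting from the graph $\Gamma_{M+1}$ with no edges. If $\osc_{S_m\cap T}(g_m)^2>\mathcal E_{\Gamma_{m+1}}(g_m)$, we obtain $\Gamma_m$ by adding to $\Gamma_{m+1}$ a pair in $S_m\cap T$ that attains the oscillation. Otherwise $\Gamma_m=\Gamma_{m+1}$. In both cases $\osc_{S_m\cap T}(g_m)^2\le\mathcal E_{\Gamma_m}(g_m)$. An edge added at round $m$ has its endpoints in $S_m$ and belongs only to the graphs $\Gamma_s$ with $s\le m$. Hence, if $\Gamma_1$ has $E$ edges,
$$\sum_m\osc_{S_m\cap T}(g_m)^2\le\sum_m\mathcal E_{\Gamma_m}(g_m)\le E\,\Sigma .$$

It remains to bound $E$. Let $\tau(\Gamma)$ be the number of maximal spanning forests of $\Gamma$. Adding an edge between two components does not change $\tau$. By Kirchhoff's theorem \cite[Chapter 4]{LP}, adding an edge $\{i,j\}$ inside a component multiplies $\tau$ by $1+R_{ij}$, where
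$$R_{ij}=\sup\{(x^i-x^j)^2/\mathcal E_\Gamma(x):\ \mathcal E_\Gamma(x)>0\}$$
is the effective resistance. Our rule adds such an edge only if $R_{ij}>1$. Let $r\le|T|$ be the number of added edges that joined two components. Every maximal spanning forest of $\Gamma_1$ has $r$ edges, so
$$2^{E-r}\le\tau(\Gamma_1)\le\binom Er\le4^r(5/4)^E .$$
Thus $(8/5)^E\le8^r$, which gives $E\le5r$.
\end{proof}

The third lemma reduces the second order term of our potential to oscillations on random subsets. Define
$$\cV(\phi,g)=\min_{c\in\R}\sum_{i=1}^N\sqrt{\phi^i}\,(g^i-c)^2 .$$

\begin{lemma}\label{lem:sub}
Let $T_n$ be a random set that contains each expert independently with probability $1/n$. If $\phi\in\cS_N$ is supported in $S$, then for all $g\in\R^N$,
$$\cV(\phi,g)\le9\sum_{n\in\{1,2,4,\dots\}}\sqrt n\ \E\big[\osc_{S\cap T_n}(g)^2\big].$$
\end{lemma}
\begin{proof}
Put $a_i=\sqrt{\phi^i}$, $a=\sum_ia_i$ and $d_{ij}=(g^i-g^j)^2$. Label the experts so that $a_1\ge a_2\ge\cdots$. Then $\cV(\phi,g)=a^{-1}\sum_{i<j}a_ia_jd_{ij}$. Fix $n\in\{1,2,4,\dots\}$ and define
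$$\alpha_i=\frac{a_i}{\sqrt n}\1_{\{n\le i<2n\}},\qquad\beta_j=\frac{a_j}{a}\1_{\{j\ge n\}}.$$
The terms of $\cV$ with $n\le i<2n$ add up to at most $\sqrt n\sum_{i\ne j}\alpha_i\beta_jd_{ij}$. Since $a_i\le i^{-1/2}$ and $a\ge ja_j$, both $\alpha$ and $\beta$ have entries at most $1/n$ and total mass at most $1$.

Let $Y=\frac12\sum_{l\in T_n}(\alpha_l+\beta_l)$. We have $\sum_{i,j\in T_n}\alpha_i\beta_j\le Y^2$, and $\alpha,\beta$ vanish outside $S$. Therefore
$$\osc_{S\cap T_n}(g)^2\ge\sum_{i\ne j:\ \alpha_i\beta_j>0}\alpha_i\beta_jd_{ij}\,\frac{\1_{\{i,j\in T_n\}}}{Y^2}.$$
The event $\{i,j\in T_n\}$ has probability $n^{-2}$, and conditionally on it the mean of $Y$ is at most $3/n$. By Jensen's inequality the last fraction has expectation at least $1/9$. Summing over $n$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $K>0$, let $\eta=1/(K\sqrt M)$ and define
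$$\psi(x)=\max_{\phi\in\cS_N}\Big\{\phi\cdot x-\frac2{3\eta}\sum_i(\phi^i)^{3/2}\Big\}=\min_{c\in\R}\Big\{c+\frac{\eta^2}3\sum_i(x^i-c)_+^3\Big\}.$$
The equality is Lagrange duality for the constraint $\1\cdot\phi=1$. The maximizer is $\phi^i=\eta^2(x^i-c(x))_+^2$, where the minimizer $c(x)$ makes these numbers sum to one. Since $\phi^i\le1$, we have $c(x)\ge\max_lx^l-1/\eta$. So $\phi_m=\nabla\psi(G_{m-1})$ is supported in the set $S_m$ of Lemma~\ref{lem:past}.

We bound $\psi(x+g)$ by choosing $c=c(x)+c'$, where $c'$ attains the minimum in $\cV(\phi,g)$. The inequality $(u+d)_+^3\le u_+^3+3u_+^2d+3u_+d^2+|d|^3$ gives
$$\psi(x+g)\le\psi(x)+\phi\cdot g+\eta\,\cV(\phi,g)+C\eta^2 .$$
Moreover $\psi(0)\le0$ and $\Phi_0\le\psi+2/(3\eta)$. Summing over the rounds, we find that the regret is at most
$$\frac2{3\eta}+\eta\sum_{m=1}^M\cV(\phi_m,g_m)+CM\eta^2 .$$
By Lemmas~\ref{lem:sub} and~\ref{lem:graph} and the identity $\E|T_n|=N/n$, for every realization of the gains,
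$$\sum_{m=1}^M\cV(\phi_m,g_m)\le45\,N\,\Sigma\sum_{n\in\{1,2,4,\dots\}}n^{-1/2}\le154\,N\,\Sigma .$$
Lemma~\ref{lem:past} now yields $\limsup\hat V^M/\sqrt M\le\frac23K+154N\sigma^2/K$. We take the infimum over $K$ and apply Lemma~\ref{lem:iid}.
\end{proof}

\subsection{Lower bound for the growth of regret}\label{ssec:lower}

Let $k\ge2$ and index $N=2k$ experts by $(j,\pm)$ with $j\in\{1,\dots,k\}$. The adversary picks a point of the tetrahedron
$$\cZ=\{z=(z^0,z^+,z^-)\in\R^3_+:\ |z|_1\le1\},$$
and the gain vector is $Az$, where
\begin{equation}\label{eq:game}
(Az)^{(j,\pm)}=-2^{-j}z^0-2^j(z^\pm+3z^\mp).
\end{equation}
Thus $\cD$ is the set of all laws on $A\cZ$. The map $A$ is injective, so the forecaster observes the outcomes $z_m$ and their sums $Z_m$. The index $j$ is a bet on how rare the outcomes $\pm$ are, and the sign is a bet on which of the two is more frequent. An affine change brings the gains into $[0,1]$ and does not affect the ratio $\hat V^M/V^M$.

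\begin{theorem}\label{thm:lower}
For the game \eqref{eq:game} with $\theta=0$,
$$\limsup_{M\to\infty}\frac{V^M}{\sqrt M}\le20\qquad\text{and}\qquad\liminf_{M\to\infty}\frac{\hat V^M}{\sqrt M}\ge\frac{\sqrt k}{12}.$$
\end{theorem}

The adversary will lead the state past the $k$ ties between $(j,+)$ and $(j,-)$, and oscillate at each of them. A gradient forecaster pays at every tie and cannot profit from the predictable motion in between. Straight and oscillating phases are used against multiplicative weights in \cite{GPS}, second order terms give a lower bound for the logarithmic barrier in \cite{ZAK}, and the inability of FTRL to accumulate negative regret is studied in \cite{GMM}. Here we also need a random delay and a random offset, in order to treat potentials that are time dependent and nonconvex.

\begin{proof}
For $Z\in\R^3_+$ let $W=\min\{Z^++3Z^-,3Z^++Z^-\}$ and $\Lambda(j)=2^{-j}Z^0+2^jW$. The gain of the leader is
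$$h(Z):=\max_i(AZ)^i=-\min_{1\le j\le k}\Lambda(j).$$
We will use the elementary relations
\begin{gather}
\Lambda(j+1)-2\Lambda(j)+\Lambda(j-1)=\tfrac12\Lambda(j)\ge2^{-k-1}|Z|_1\qquad(1\le j\le k),\label{eq:convex}\\
\Lambda(j)\le\Lambda(j-1)\iff4^jW\le2Z^0,\qquad\Lambda(j)\le\Lambda(j+1)\iff4^jW\ge Z^0/2.\label{eq:lead}
\end{gather}

\emph{Step 1: A forecaster with regret $20\sqrt M$.} We use the algorithm Prod of \cite{CMS}. Given a prior $\pi$ and a rate $\eta$ with $\eta|g^i_s|\le1/2$, it plays weights proportional to $\pi^i\prod_{s<m}(1+\eta g^i_s)$. The inequalities $u-u^2\le\log(1+u)\le u$ show that, for every $i$,
\begin{equation}\label{eq:prod}
\sum_m(g^i_m-\phi_m\cdot g_m)\le\frac1\eta\log\frac1{\pi^i}+\eta\sum_m(g^i_m)^2 .
\end{equation}
By Jensen's inequality, $(g_m^{(j,\pm)})^2\le4^{-j}z_m^0+9\cdot4^j(z_m^++z_m^-)$.

We first run Prod with the uniform prior and $\eta=M^{-3/8}$, until the first round $\tau$ at which $|Z_\tau|_1\ge M^{3/4}$. The regret in this phase is $O(M^{3/8})$, so we may assume that $\tau<M$. Let $j_*$ be the first index of a leader at time $\tau$. We restart Prod with $\eta=1/(4\sqrt M)$. The new prior gives mass at least $1/12$ to each expert with $|j-j_*|\le1$, and at least $1/(2N)$ to every expert.

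Let $i=(j,\pm)$ be a leader at time $M$. Then $4^j(Z_M^++Z_M^-)\le4M$. This is trivial for $j=1$, and follows from \eqref{eq:lead} and $W\ge Z^++Z^-$ for $j\ge2$. Hence $\sum_m(g^i_m)^2\le37M$. If $|j-j_*|\le1$, then \eqref{eq:prod} bounds the total regret by $(4\log12+37/4)\sqrt M+O(M^{3/8})$, and the constant is less than $20$. If $|j-j_*|\ge2$, then by \eqref{eq:convex} the expert $i$ was at least $2^{-k-1}M^{3/4}$ behind the leader at time $\tau$. The total regret is then at most $O(\sqrt M)-2^{-k-1}M^{3/4}$, which is negative for large $M$.

\emph{Step 2: Removing the dependence on time.} Let $r>0$. Suppose that for infinitely many $M$ some gradient forecaster has regret at most $R=r\sqrt M$ on every sequence of outcomes. Put $n=\lfloor M/2\rfloor$ and
$$f_m(Z)=\psi_m(AZ)-\psi_m(0),\qquad f=\frac1n\sum_{m=n+1}^{2n}f_m .$$
By \eqref{eq:lip} these functions are Lipschitz, uniformly in $M$, and $f\le h$. Call $\gamma_0,\dots,\gamma_\ell\in\R^3_+$ a \emph{path} if the increments $z_u=\gamma_u-\gamma_{u-1}$ lie in $\cZ$. Consider a path with $\ell\le n$ and $|\gamma_\ell|_1\le n$, at whose points all the $f_m$ are differentiable. Extend it by $\gamma_u=\gamma_0$ for $u<0$ and $\gamma_u=\gamma_\ell$ for $u>\ell$.

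For $D\in\{-n,\dots,n-1\}$, let the adversary play $\gamma_D/n$ during $n$ rounds, then $z_{D+1},\dots,z_{D+n}$, and then $0$ if a round is left. The forecaster gains at most $h(\gamma_D)$ in the first $n$ rounds. Hence
$$h(\gamma_{D+n})-h(\gamma_D)-\sum_{s=1}^n\nabla f_{n+s}(\gamma_{D+s-1})\cdot z_{D+s}\le R .$$
For fixed $s$, the index $D+s$ takes each value in $\{1,\dots,\ell\}$ exactly once. Summing over $D$ and dividing by $n$, we obtain
\begin{equation}\label{eq:static}
h(\gamma_\ell)-h(\gamma_0)-\sum_{u=1}^\ell\nabla f(\gamma_{u-1})\cdot z_u\le2R .
\end{equation}

\emph{Step 3: Smoothing.} Let $\zeta$ be a random vector with a fixed smooth density supported in $[0,1]^3$, and set $F(Z)=\E[f(Z+M^{1/3}\zeta)]$. Then $F-f=O(M^{1/3})$, $\nabla F=O(1)$, and the third derivatives of $F$ are $O(M^{-2/3})$. Take any path with $\gamma_0=0$ and $\ell\le0.4M$. By Rademacher's theorem, \eqref{eq:static} applies almost surely to the path $\gamma+M^{1/3}\zeta$ when $M$ is large. We take the expectation and expand $F(\gamma_u)-F(\gamma_{u-1})$ to second order. This gives
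\begin{equation}\label{eq:key}
(h-F)(\gamma_\ell)+\frac12\sum_{u=1}^\ell z_u^\top\nabla^2F(\gamma_{u-1})z_u\le2R+O(M^{1/3}).
\end{equation}
On a \emph{straight} part of the path, where $z_u=z$ is constant, the summand equals $z\cdot(\nabla F(\gamma_u)-\nabla F(\gamma_{u-1}))+O(M^{-2/3})$. Such a part therefore contributes $O(M^{1/3})$. Applying \eqref{eq:key} to straight paths, and using $f\le h$, we get
\begin{equation}\label{eq:close}
-O(M^{1/3})\le(h-F)(Z)\le2R+O(M^{1/3})\qquad\text{for }Z\in\R_+^3,\ |Z|_1\le0.39M .
\end{equation}

\emph{Step 4: Oscillating at the $k$ ties.} We use the coordinates $Z=(\frac M3,\frac{q+y}2,\frac{q-y}2)$, in which $W=2q-|y|$. Put $q_j=4^{-j}M/9$ and $\rho_j=2^{2-j}R$. For large $M$, \eqref{eq:lead} shows that
$$h=-2^{-j}M/3-2^{j+1}q+2^j|y|\qquad\text{if }q_j\le q\le2q_j,\ |y|\le\rho_j .$$
Let $y_j$ be random with density $(\rho_j-|y|)_+/\rho_j^2$. For $q_j\le q\le2q_j$, two integrations by parts and \eqref{eq:close} give
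\begin{equation}\label{eq:curv}
\E[\pa^2_{yy}F(q,y_j)]=\frac{F(q,\rho_j)+F(q,-\rho_j)-2F(q,0)}{\rho_j^2}\ge\frac{2^{j+1}\rho_j-4R-O(M^{1/3})}{\rho_j^2}=(1-o(1))\frac{4^j}{4R}.
\end{equation}

We now build a path from $0$. For $j=k,k-1,\dots,1$, it moves straight to $(q_j,y_j)$ in as few steps as possible, and then makes $\lfloor q_j/2\rfloor$ pairs of steps $(0,1,0)$, $(0,0,1)$. The straight moves are feasible, because $q$ increases by an amount of order $M$ while $y$ changes by $O(\sqrt M)$. The length of the path is at most $7M/18+k$.

A pair of steps that starts at $(q,y_j)$ adds $(\pa^2_{qq}F+\pa^2_{yy}F)(q,y_j)+O(M^{-2/3})$ to the left-hand side of \eqref{eq:key}, since the mixed derivatives cancel. The terms $\pa^2_{qq}F$ telescope as on a straight part. By \eqref{eq:curv}, the pairs at the $j$th tie contribute on average at least
$$(1-o(1))\,\frac{q_j}2\cdot\frac{4^j}{4R}=(1-o(1))\frac M{72R}.$$
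Taking the expectation in \eqref{eq:key} and using the lower bound in \eqref{eq:close}, we conclude that $k/(72r)\le2r$. Thus $r\ge\sqrt k/12$.
\end{proof}

\begin{corollary}\label{cor}
Let $\theta=0$.
\begin{enumerate}[(i)]
\item For every $N\ge2$,
$$\frac{\sqrt N}{400}\le\sup_{\cD:\ \sigma>0}\ \limsup_{M\to\infty}\frac{\hat V^M}{V^M}\le51\sqrt N .$$
\item For every $C$ there are polytopes $\mathcal X,\cZ\subset\R^3$ with the following property. In online linear optimization with actions in $\mathcal X$ and gain vectors in $\cZ$, for all large $M$, the worst-case regret of FTRL with any sequence of regularizers fixed before the game exceeds $C$ times the minimax regret.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound in (i) is Theorem~\ref{thm:upper}. The lower bound is trivial for $N\le3$. For $N\ge4$ we use Theorem~\ref{thm:lower} with $k=\lfloor N/2\rfloor\ge2N/5$. If $N$ is odd we duplicate one expert, which does not affect the proof. This game has $\sigma>0$ by Theorem~\ref{thm:upper}. For (ii), let $\mathcal X=A^\top\cS_N$. A regularizer $R_m$ on $\mathcal X$ induces the regularizer $R_m(A^\top\phi)$ on $\cS_N$, and Remark~\ref{rem:class} applies.
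\end{proof}

\subsection{Exact growth of regret under Assumption~\ref{assume}}

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{assume}, for every $\theta\in[0,1)$,
\begin{equation}\label{eq:liminf}
\liminf_{M\to\infty}\frac{\hat V^M(\nu)}{\sqrt M}\ge\hat u(\nu).
\end{equation}
If $\theta>0$, then $\hat V^M(\nu)=\hat u(\nu)\sqrt M+o(\sqrt M)$.
\end{theorem}

\begin{proof}
Adding a multiple of $\1$ to a gain vector changes neither the regret, nor the derivatives of a potential at the current state, nor \eqref{eq:pde}. So we may assume that all gains lie in $\cH$. In Steps 1--3 we work with functions on $\cH$.

\emph{Step 1: The best response of the adversary.} Suppose that, along a sequence $M\to\infty$, gradient forecasters with potentials $\psi_m$ guarantee expected regret at most $r\sqrt M$. Let $p_m$ be the gradient of the restriction of $\psi_m$ to $\cH$, set to $0$ where it does not exist. Choose a countable dense set $\cD_0\subset\cD$ that contains a law $P_0$ with $b(P_0)=0$. Define $J_M=\Phi_\theta$ and
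\begin{equation}\label{eq:dpp}
J_{m-1}(x)=\sup_{P\in\cD_0}\big\{\E^P[J_m(x+g)]-p_m(x)\cdot b(P)\big\}.
\end{equation}
As $\cD_0$ is countable, the adversary can select nearly optimal laws measurably, and the law of $G_m$ then remains absolutely continuous. Hence $\phi_m\cdot b(P_m)=p_m(G_{m-1})\cdot b(P_m)$ almost surely. It follows that the functions $w_m(x)=J_m(\sqrt Mx)/\sqrt M$ satisfy $\int w_0\,d\nu\le r$.

The choice $P=P_0$ in \eqref{eq:dpp} has two consequences. First, $w_m\ge\Phi_\theta\ge0$ by Jensen's inequality. Second, $w_0(x)\ge\E[w_m(x+Y_m)]$, where $\sqrt M\,Y_m$ is a sum of $m$ independent vectors of law $P_0$. If $L$ is the Lipschitz constant in Assumption~\ref{assume} (ii), we get $r\ge\E[e^{-L|Y_m|}]\int w_m\,d\nu$. Since $\E|Y_m|\le C\sqrt{t_m}$,
\begin{equation}\label{eq:L1}
\int w_m\,d\nu\le re^{C\sqrt{t_m}} .
\end{equation}

\emph{Step 2: Passing to the limit.} For $t\in(t_{m-1},t_m]$ set
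$$w^M(t,x)=w_m(x),\qquad\psi^M(t,x)=\frac{\psi_m(\sqrt Mx)}{\sqrt M},\qquad\chi^M=\sqrt M(w^M-\psi^M).$$
By \eqref{eq:L1}, the sequence $w^M$ is bounded in $L^1_{loc}$. By \eqref{eq:dpp}, for $P\in\cD_0$ and almost every $(t,x)$ with $t>1/M$,
$$\E^P\Big[w^M\Big(t,x+\frac g{\sqrt M}\Big)\Big]-w^M\Big(t-\frac1M,x\Big)-\frac{b(P)\cdot\nabla\psi^M(t,x)}{\sqrt M}\le0 .$$
Let $\zeta\in C_c^\infty((0,1)\times\cH)$ be nonnegative. We integrate against $M\zeta$, move the translations onto $\zeta$, and expand $\zeta$ by Taylor's formula. In the sense of distributions, this gives
\begin{equation}\label{eq:weak}
\big\langle\cL_Pw^M+b(P)\cdot\nabla\chi^M,\zeta\big\rangle\le C_\zeta M^{-1/2}.
\end{equation}
The constant does not depend on $P$, so \eqref{eq:weak} holds for all $P\in\cD$.

The term $\langle\cL_Pw^M,\zeta\rangle$ is bounded uniformly in $M$ and $P$. Since the vectors $b(P)$ cover a neighborhood of $0$, the sequence $\langle\nabla\chi^M,\zeta\rangle$ is bounded too. Every test function is a difference of two nonnegative ones, so $\nabla\chi^M$ is bounded in the space of distributions. Along a subsequence, $w^M\to w$ and $\nabla\chi^M\to\lambda$ as distributions. The field $\lambda$ has zero curl, $w\ge\Phi_\theta$, and
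\begin{equation}\label{eq:dist}
\cL_Pw+b(P)\cdot\lambda\le0\qquad\text{for all }P\in\cD .
\end{equation}
Moreover $\nabla w^M-\nabla\psi^M=\nabla\chi^M/\sqrt M\to0$. Hence $\nabla w$ is a bounded function with values in the convex set $\cS_N-\1/N$.

\emph{Step 3: Mollification.} For $t\in[0,1-\delta]$, let $w^\delta(t,x)$ and $\lambda^\delta(t,x)$ be the averages of $w(t+\cdot,x+\cdot)$ and $\lambda(t+\cdot,x+\cdot)$ against a smooth probability density. We take it even in space and compactly supported in $(0,\delta)\times\{|x|<\delta\}$. These functions are smooth and satisfy \eqref{eq:dist}. All derivatives of $\nabla w^\delta$ are bounded, $\nabla w^\delta\in\cS_N-\1/N$, and $w^\delta\ge\Phi_\theta$ by convexity of $\Phi_\theta$. By the Poincar\'e lemma, $\lambda^\delta=\nabla\chi$ for a smooth $\chi$. Fatou's lemma and \eqref{eq:L1} give $\int w^\delta(0,\cdot)\,d\nu\le re^{C\sqrt\delta+L\delta}$.

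Put $a=\sqrt{1-\delta}$ and consider the pair $\big(a^{-1}w^\delta(a^2t,ax),\chi(a^2t,ax)\big)$. We extend the first function to $\R^N$ as a potential, and the second as a constant along $\1$. The resulting pair is admissible. Therefore
$$\hat u(\nu)\le\frac1a\Big(re^{C\sqrt\delta+L\delta}+(1-a)\int|x|\,\nu(dx)\Big).$$
Letting $\delta\to0$ proves \eqref{eq:liminf}.

\emph{Step 4: Localizing the corrector.} Let $\theta>0$ and let $(w,\chi)$ be admissible. Since $\cL_{P_0}w\le0$ and $\nabla^2w$ is bounded, there is $K\ge0$ such that $\cL_Pw\le K$ for all $P$. Define
$$l(x)=\log\sum_ie^{x^i}-\bar x,\qquad w_*(t,x)=\bar x+(1-\theta t)\,l(x)+K_*(1-t).$$
Each $w_*(t,\cdot)$ is a potential and $w_*(1,\cdot)\ge\Phi_\theta$. For $K_*$ large, $\cL_Pw_*\le-\theta l$ for all $P$.

Fix $\e\in(0,1)$. The set $B=\{x\in\cH:\e\theta l(x)\le K+1\}$ is compact. Choose a bounded smooth $\beta:\R\to\R$ with $0\le\beta'\le1$ and $\beta'=1$ on $\chi([0,1]\times B)$. Choose $\zeta\in C_c^\infty(\cH;[0,1])$ equal to $1$ near $B$, and so flat that $\sup|\beta|\cdot|\nabla\zeta\cdot b(P)|\le1$ for all $P$. Put $\tilde\chi=\zeta\,\beta(\chi)$ and $\kappa=\zeta\,\beta'(\chi)\in[0,1]$. Then
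$$\cL_Pw+\nabla\tilde\chi\cdot b(P)=\kappa\big(\cL_Pw+\nabla\chi\cdot b(P)\big)+(1-\kappa)\cL_Pw+\beta(\chi)\nabla\zeta\cdot b(P).$$
The right-hand side is at most $0$ on $B$ and at most $K+1$ elsewhere. Consequently $w_\e=(1-\e)w+\e w_*$ satisfies
$$\cL_Pw_\e+(1-\e)\nabla\tilde\chi\cdot b(P)\le0\qquad\text{on }[0,1]\times\cH,\text{ for all }P\in\cD .$$

\emph{Step 5: Verification.} Let the forecaster play $\phi_m=\nabla w_\e(t_{m-1},\tilde G_{m-1})$, and put $v=w_\e+(1-\e)\tilde\chi/\sqrt M$. The derivatives of $\nabla w_\e$ and of $\tilde\chi$ are bounded, $\pa^2_{tt}w_\e$ grows at most linearly, and $|\tilde G_m|\le|\xi|+C\sqrt M$. So Taylor's formula and Step 4 give
$$\E\Big[v(t_m,\tilde G_m)-v(t_{m-1},\tilde G_{m-1})-\frac{\phi_m\cdot g_m}{\sqrt M}\Big]\le CM^{-3/2}.$$
Summing over $m$, we obtain $\hat V^M(\nu)/\sqrt M\le\int w_\e(0,\cdot)\,d\nu+O(M^{-1/2})$. We let $M\to\infty$, then $\e\to0$, and take the infimum over $(w,\chi)$.
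\end{proof}

\section{Explicit results in two special cases}\label{sec:special}

We now decide whether a gradient is optimal in two cases where the limiting equation is a heat equation. With two experts, $\cH$ is a line and every multiplier is a gradient.

\begin{proposition}\label{prop:two}
Let $N=2$ and $\theta\in[0,1)$, and suppose that Assumption~\ref{assume} (i) holds. With $B$ a real Brownian motion, put
$$U(t,x)=\bar x+u(t,x^1-x^2),\qquad u(t,y)=\frac{1-\theta}2\,\E|y+\sigma B_{1-t}|.$$
For every $x$, the forecaster $\phi_m=\nabla U(t_{m-1},\tilde G_{m-1})$ has expected regret at most $\sqrt M\,U(0,x)+O(\log M)$ from $G_0=\sqrt Mx$. No forecaster guarantees a smaller coefficient of $\sqrt M$.
\end{proposition}
\begin{proof}
Write $d=g^1-g^2$. Assumption~\ref{assume} (i) implies that $\sigma>0$. It also implies that $0$ is interior to the domain of the concave function $c\mapsto\max\{\E^P[d^2]:\E^P[d]=c\}$. Hence there is $\beta\in\R$ such that $\E^P[d^2]\le\sigma^2+\beta\,\E^P[d]$ for all $P\in\cD$.

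The heat kernel gives $\pa^2_{yy}u\ge0$ and $|\pa_t^i\pa_y^ju|\le C(1-t)^{(1-2i-j)/2}$ for $1\le2i+j\le4$. Put $v=U-\frac\beta{2\sqrt M}\pa_yu$. For $m<M$, Taylor's formula yields
$$\E^P\Big[v(t_m,\tilde G_m)-v(t_{m-1},\tilde G_{m-1})-\frac{\phi_m\cdot g_m}{\sqrt M}\Big]\le\frac{\pa^2_{yy}u}{2M}\big(\E^P[d^2]-\sigma^2-\beta\,\E^P[d]\big)+\frac{C}{(1-t_m)M^{3/2}} .$$
The first term on the right is nonpositive, and the sum of the second over $m<M$ is $O(M^{-1/2}\log M)$. The last round contributes $O(M^{-1/2})$, as do $v-U$ and $U(t_{M-1},\cdot)-\Phi_\theta$. This proves the upper bound. For the last claim, the adversary always plays a balanced law with $\E^P[d^2]=\sigma^2$, and we apply the central limit theorem.
\end{proof}

\begin{remark}\label{rem:example}
The counterexample of \cite[Section 4.1]{BEZ} has $N=2$, $\mu^1=3/4$ and $\mu^2=1/4$. There $\E^P[d]$ ranges over $[-\frac14,\frac34]$ and $\E^P[d^2]=\frac38+\frac12\E^P[d]$. So Proposition~\ref{prop:two} applies, and $\nabla U$ is in fact asymptotically optimal. The argument in \cite{BEZ} uses a strategy under which $G^1-G^2$ has drift $3/4$ per round, and treats its diffusive rescaling as a Brownian motion with drift $3/4$. The rescaled drift is $\frac34\sqrt M$, so the process immediately leaves the region where $U$ is curved.
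\end{remark}

With three experts the adversary has room to circulate, and the conclusion is reversed.

\begin{proposition}\label{prop:three}
Consider the model of \cite{BEZ} with $N\ge3$ and $\mu^1=\dots=\mu^N=\mu\in(\frac12,1)$. Let $\theta\in[0,1)$ and let $\nu$ satisfy Assumption~\ref{assume} (ii). With $B$ a standard Brownian motion in $\cH$, put
$$s^2=\mu(1-\mu)+\frac{\mu(2\mu-1)}N,\qquad U(t,x)=\E[\Phi_\theta(x+sB_{1-t})].$$
Then
$$\lim_{M\to\infty}\frac{V^M(\nu)}{\sqrt M}=\int U(0,x)\,\nu(dx)<\liminf_{M\to\infty}\frac{\hat V^M(\nu)}{\sqrt M}.$$
\end{proposition}
\begin{proof}
Write $d=b(P)-\mu\1$, so that $\sum_id^i\ge-\mu$. At most one gain is corrupted, so $\E^P[(g^i-\mu)(g^j-\mu)]=0$ for $i\ne j$. Also $\E^P[(g^i-\mu)^2]=\mu(1-\mu)-(2\mu-1)d^i$. A smooth potential satisfies $\nabla^2w\,\1=0$, and therefore
\begin{equation}\label{eq:gen}
\cL_Pw=\pa_tw+\frac{\mu(1-\mu)}2\Delta w-\frac{2\mu-1}2\sum_id^i\pa^2_{ii}w .
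\end{equation}
Let $P^i$ be the law under which the gain of expert $i$ is set to $0$, for which $d=-\mu e^i$. These laws show that Assumption~\ref{assume} (i) holds. Their average $P_0$ is balanced, and $\cL_{P_0}=\pa_t+\frac{s^2}2\Delta$ on potentials.

\emph{Step 1: The minimax regret.} Playing $P_0$ at every round gives $\liminf V^M(\nu)/\sqrt M\ge\int U(0,\cdot)\,d\nu$, by the central limit theorem. For the converse, fix $\delta>0$ and let $w(t,x)=U(t-\delta,x)$. This function is convex in $x$, its gradient has bounded derivatives, and $w(1,\cdot)\ge\Phi_\theta$. Define
\begin{equation}\label{eq:opt}
p^i=\pa_iw\Big(t_{m-1},\tilde G_{m-1}-\frac{2\mu-1}{2\sqrt M}e^i\Big),\qquad\phi^i_m=p^i+\frac1N\Big(1-\sum_jp^j\Big).
\end{equation}
By convexity, $0\le p^i\le\pa_iw(t_{m-1},\tilde G_{m-1})$, so $\phi_m\in\cS_N$. We have $\phi_m=\nabla w-\lambda/\sqrt M+O(1/M)$ with $\lambda^i=\frac{2\mu-1}2(\pa^2_{ii}w-\frac1N\Delta w)$. Thus \eqref{eq:taylor} holds with a uniform remainder. By \eqref{eq:gen} and $\Delta w\ge0$,
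$$\cL_Pw+\lambda\cdot b(P)=\pa_tw+\frac12\Big(\mu(1-\mu)-\frac{2\mu-1}N\sum_id^i\Big)\Delta w\le\pa_tw+\frac{s^2}2\Delta w=0 .$$
Summing \eqref{eq:taylor} over $m$ and letting $M\to\infty$ and then $\delta\to0$ proves the equality.

\emph{Step 2: Nearly optimal admissible pairs.} By Theorem~\ref{thm:limit}, it suffices to show that $\hat u(\nu)>\int U(0,\cdot)\,d\nu$. Suppose not. Then there are admissible pairs $(w_n,\chi_n)$ with $\limsup_n\int(w_n-U)(0,\cdot)\,d\nu\le0$. The inequality \eqref{eq:pde} for $P^i$ says that
$$r^i_n:=-\Big(\pa_tw_n+\frac{\mu(1-\mu)}2\Delta w_n+\frac{\mu(2\mu-1)}2\pa^2_{ii}w_n-\mu\,\pa_i\chi_n\Big)\ge0 .$$
The average of these functions over $i$ is $\bar r_n=-\cL_{P_0}w_n$. It\^o's formula shows that $w_n\ge U$. It also shows that, for $X_t=\xi+sB_t$ with $\xi$ independent of $B$, and for $t<1$,
$$\E[(w_n-U)(t,X_t)]+\E\int_0^t\bar r_n(\tau,X_\tau)\,d\tau=\int(w_n-U)(0,\cdot)\,d\nu .$$
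The density of $X_t$ is bounded below on compact subsets of $\cH$, uniformly in $t$. The functions $w_n-U$ and $r^i_n$ are constant along $\1$. Hence $w_n\to U$ and $r^i_n\to0$ in $L^1_{loc}((0,1)\times\R^N)$.

\emph{Step 3: Taking the curl.} Let $\mathcal C=(\pa_2-\pa_3)\pa^2_{11}+(\pa_3-\pa_1)\pa^2_{22}+(\pa_1-\pa_2)\pa^2_{33}$. The corrector cancels in the identity
$$(\pa_2-\pa_3)r^1_n+(\pa_3-\pa_1)r^2_n+(\pa_1-\pa_2)r^3_n=-\frac{\mu(2\mu-1)}2\,\mathcal Cw_n .$$
Letting $n\to\infty$ gives $\mathcal CU=0$ for $0<t<1$. Letting $t\to1$ gives $\mathcal C\Phi_\theta=0$ in the sense of distributions. Now take a point with $x^1=x^2>\max_{i\ge3}x^i$. Near this point, $\Phi_\theta$ is the sum of a linear function and $\varphi(x^1-x^2)$, where $\varphi(y)=\frac{1-\theta}2|y|$. There $\mathcal C\Phi_\theta=-2\varphi'''(x^1-x^2)$, which is not the zero distribution. This contradiction completes the proof.
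\end{proof}

\section{Conclusion}

We have compared the best gradient forecaster with the minimax forecaster in the long-time regime of prediction against a limited adversary. The outcome depends on the constraint as follows.
\begin{enumerate}[(i)]
\item \emph{Arbitrary convex constraint:} a gradient loses at most a factor of order $\sqrt N$; see Theorem~\ref{thm:upper}.
\item \emph{Worst constraint:} this order is attained by an online linear optimization problem in dimension three; see Theorem~\ref{thm:lower} and Corollary~\ref{cor}.
\item \emph{Nondegenerate constraint and diffuse initial state:} the scaled regret of the best gradient is asymptotically at least the value of \eqref{eq:pde}, and converges to it if $\theta>0$; see Theorem~\ref{thm:limit}.
\item \emph{One corrupted expert per round:} a gradient is optimal for two nondeterministic experts. For three or more experts with a common accuracy above $1/2$ no gradient is optimal from a diffuse initial state, whereas the forecasters \eqref{eq:opt} approach the optimal value; see Propositions~\ref{prop:two} and~\ref{prop:three}.
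\end{enumerate}
We have not determined the exact limit of $\hat V^M/\sqrt M$ for $\theta=0$.

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
For $\delta\ge0$ let
$$\omega(\delta)=\max\Big\{\E^P[(g^i-g^j)^2]:\ P\in\cD,\ b^i(P)\wedge b^j(P)\ge\max_lb^l(P)-\delta\Big\}.$$
Since $\cD$ is compact and the moments are continuous in $P$, we have $\omega(\delta)\to\sigma^2$ as $\delta\to0$. Let $\Xi$ be the largest absolute value, over $m\le M$ and all $i,j$, of the martingales
$$\sum_{s\le m}\big(g^i_s-b^i(P_s)\big)\qquad\text{and}\qquad\sum_{s\le m}\big((g^i_s-g^j_s)^2-\E^{P_s}[(g^i-g^j)^2]\big).$$
Doob's inequality gives $\E[\Xi^2]\le CM$, so $\P(\Xi>M^{2/3})\le CM^{-1/3}$. As $\Sigma\le CM$ always, this event contributes $o(M)$ to $\E[\Sigma]$.

Suppose that $\Xi\le M^{2/3}$ and let $i,j\in S_m$. If $m<M^{3/4}$, the sum in \eqref{eq:Sigma} is at most $CM^{3/4}$. Otherwise consider $\bar P=\frac1m\sum_{s\le m}P_s$, which belongs to $\cD$ by convexity. Each coordinate of $m\,b(\bar P)$ is within $M^{2/3}$ of the same coordinate of $G_m$. Hence $b^i(\bar P)$ and $b^j(\bar P)$ are within $(K\sqrt M+C+2M^{2/3})/m\le CM^{-1/12}$ of $\max_lb^l(\bar P)$. It follows that
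$$\sum_{s\le m}(g^i_s-g^j_s)^2\le m\,\E^{\bar P}[(g^i-g^j)^2]+M^{2/3}\le M\omega(CM^{-1/12})+M^{2/3}=\sigma^2M+o(M).$$
\end{proof}

\end{document}
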